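# Safety against the Threshold That Is Drawn: The Computational Limit of Constrained MDPs with Stochastic Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a constrained Markov decision process (CMDP) with a stochastic threshold, each of the $H$ steps of an episode reveals a random signal. Existing $\tilde{\mathcal O}(\sqrt T)$ guarantees over $T$ episodes use the *mean* of the sum of the signals as the threshold. We determine, up to polylogarithmic factors, how well a polynomial-time learner can meet the sum that is *actually drawn*.

Unless $\mathsf{PSPACE}=\mathsf{BPP}$, no such learner brings both its reward regret and its constraint violation down to $H^{1/2-\eta}$ per episode, for any fixed $\eta>0$. Under the randomised exponential time hypothesis, it cannot reach $\sqrt H/\ln^{21}H$. Both bounds hold with one constraint, a known model, fair-coin signals and a Slater margin of order $H$. Conversely, we give a polynomial-time learner that reaches $\mathcal O(\sqrt H\ln\ln H/\ln H)$ per episode when the model and the signal laws are unknown. The best efficient loss per episode is therefore $\sqrt H/(\ln H)^{\Theta(1)}$, under that hypothesis.

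## 1 Introduction

CMDPs are the standard model of safe reinforcement learning: an agent maximises expected reward while keeping an expected constraint value above a threshold [2]. When the threshold is known, polynomial-time learners achieve $\tilde{\mathcal O}(\sqrt T)$ regret and violation, even if violations cannot cancel across episodes [8, 22].

Zuo and He [23] replace the known threshold by a stream of per-step signals. Their motivating example is a course of treatment in which daily biomarkers indicate how much of a drug can be tolerated. They regard the signals as noisy measurements, and state $\tilde{\mathcal O}(\sqrt T)$ bounds for their algorithm SPOT against the expected sum of the signals. For this criterion, subtracting each signal from the constraint value of its step gives an ordinary CMDP.

The variation in the signals may, however, be real. A patient whose tolerance turns out to be low is not protected by a guarantee about average tolerance. The natural strengthening keeps the expectation over the agent's trajectory, but imposes the constraint against the threshold drawn in that episode. This leads to our question:

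> *Can a polynomial-time learner keep $\tilde{\mathcal O}(\sqrt T)$ regret and violation when each episode is judged against its own threshold? If not, how close can it come?*

Our **contributions** are the following.

- **A computational lower bound.** Approximating the optimal value within $H^{1/2-\eta}$ is PSPACE-hard, and learning to that accuracy is equally hard (Theorem 1). The signals affect neither the transitions nor the payoffs. They enter only through their sum, on the right-hand side of one constraint.
- **A nearly matching algorithm.** A loss of $\varepsilon\sqrt H$ per episode is attainable in time $\exp(\tilde{\mathcal O}(1/\varepsilon))$ times a polynomial (Theorem 2). This improves on every method that fixes a Markov policy before the episode. It also shows that a logarithmic factor in the lower bound is necessary.
- **A trade-off between safety and computation.** The cost of accuracy $\varepsilon\sqrt H$ is $\exp(\varepsilon^{-\Theta(1)})$. If signals may be correlated within an episode, even a loss of $H^{1-\eta}$ is out of reach (Section 4.3).

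**Related Works.** The signal model is from [23]. Zuo, Wang and He [25] obtain near-constant violation without cancellations in this model, again against the mean. Recent bounds for online constrained problems [1, 14, 24] concern statistical difficulty, whereas our hard instances contain nothing unknown.

Planning under exogenous random resource limits was studied algorithmically by de Nijs, Spaan and de Weerdt [6]. McMahan [16] gives polynomial-time additive bicriteria approximations for a fixed number of expectation, almost-sure or chance constraints. Thus averaging over all the randomness is tractable, and so is averaging over none of it. Theorem 1 shows that averaging over the trajectory but not the threshold is intractable. Gan and Mandal [9] prove NP-hardness for stationary policies under subprocess constraints; our bound holds for all policies.

Hardness is also known for games against nature [17], for two-stage stochastic programs [7, 10], and for multistage programs with decision-dependent probabilities [7]. Those reductions design the random data, which in our case is just a sum of fair coins.

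We borrow several ideas. The reduction starts from the proof that $\mathsf{IP}=\mathsf{PSPACE}$ [15, 20, 21]; for verifiers with little memory, see [5]. Its incentive for truthful reports is a quadratic scoring rule in market form [4, 11]. The algorithm is analysed by a non-anticipating coupling, as in scenario-tree approximation [18]. The new steps are to enforce an entire interactive proof with one threshold, and to choose windows for which a delay of one window is cheap.

## 2 Preliminaries

**CMDP with a stochastic threshold.** We use the model of [23] with one constraint. There are $S$ states, $A$ actions, a horizon $H$, a fixed initial state and transition kernels $p_h$. The mean reward $r_h(s,a)$ and mean constraint value $g_h(s,a)$ lie in $[0,1]$. After acting at step $h$, the agent observes $[0,1]$-valued samples of both, and a signal $\tilde\alpha_h\in[0,1]$ with law $\mathcal L_h$. Signals are independent of one another and of all other sources of randomness. We write $\omega$ for the signal sequence of an episode.

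**Policies and value functions.** A policy $\pi$ may use private randomness and everything observed so far, including past signals. Define
$$V_r^\pi=\mathbb E\Big[\sum_h r_h(s_h,a_h)\Big],\qquad V_g^\pi(\omega)=\mathbb E\Big[\sum_h g_h(s_h,a_h)\,\Big|\,\omega\Big].$$

**Training process.** A learner runs a policy $\pi_t$ in episode $t\in[T]$. It is *efficient* if its total running time is polynomial in $S,A,H,T$ and the bit length of its inputs. It may be randomised.

**Other notations.** We write $[x]_+=\max\{x,0\}$, and $\lesssim$ hides absolute constants only. The *size* of a formula is its number of variables plus clauses. The randomised exponential time hypothesis (rETH) says that, for some $c>0$, no bounded-error algorithm decides $\nu$-variable 3-SAT in time $\mathcal O(2^{c\nu})$. By the sparsification lemma [12], it excludes time $2^{o(n)}$ for formulas of size $n$.

## 3 Uncertainty within an Episode: A Realised Threshold Perspective

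### 3.1 Realised Thresholds

The *realised threshold* is $\tilde\alpha=\sum_h\tilde\alpha_h$. The constraint in [23] is $\mathbb E V_g^\pi(\omega)\ge\mathbb E\tilde\alpha$. We study
$$\mathrm{OPT}=\sup\{V_r^\pi:\ V_g^\pi(\omega)\ge\tilde\alpha\text{ almost surely}\},$$
and assume that a feasible policy exists. Let $\mathrm{vio}(\pi)=\mathbb E[\tilde\alpha-V_g^\pi(\omega)]_+$. The reward regret and constraint violation are
$$\mathcal R_T(r)=\mathbb E\sum_{t=1}^T(\mathrm{OPT}-V_r^{\pi_t}),\qquad \mathcal R_T(g)=\mathbb E\sum_{t=1}^T\mathrm{vio}(\pi_t).$$
With deterministic signals, these are the usual expected regret and violation without cancellations.

A learner has **floor** $\phi(H)$ on a class of instances if there are constants $C,c>0$ such that, for all those instances and all $T$,
$$\max\{\mathcal R_T(r),\mathcal R_T(g)\}\le T\phi(H)+C(SAH)^CT^{1-c}.\tag{1}$$
A guarantee of the form $\mathrm{poly}(S,A,H)\cdot\tilde{\mathcal O}(\sqrt T)$ would give floor zero.

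**Remark 1.** Learners that fix a Markov policy before each episode, as in [23, 25], have floor $\Omega(\sqrt H)$. Take one state, two actions with $(r,g)=(1,0)$ and $(0,1)$, and fair $\{0,1\}$ signals. Choosing $g=1$ first and then copying the previous signal is feasible, so $\mathrm{OPT}\ge(H-1)/2$. For a Markov policy with constraint value $x$, regret plus twice the violation is at least $\mathbb E|x-\tilde\alpha|-1/2=\Omega(\sqrt H)$.

### 3.2 A Family of Hard Environments

**Read-back games.** A *read-back game* of length $K$ is a fixed list of $K$ instructions. Instruction $j$ produces $z_j\in\{\pm1\}$ in one of three ways:

- *move*: a prover chooses $z_j$, knowing $z_1,\dots,z_{j-1}$;
- *coin*: $z_j$ is a fresh uniform sign;
- *read $k$*, where $k<j$ is a coin instruction: $z_j=z_k$.

A deterministic automaton with $N$ states, whose transitions may depend on $j$, processes $z_1,\dots,z_K$ and accepts or rejects. The *value* of the game is the largest acceptance probability a prover can achieve.

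**Lemma 1 (Games from formulas).** From a quantified 3-CNF formula of size $n$, one can compute in polynomial time a read-back game with $n\le K=\mathcal O(n^2\log n)$ and $N=n^{\mathcal O(1)}$, where $K$ is a power of two. Its value is $1$ if the formula is true and at most $1/4$ otherwise.

This restates Shen's protocol [21]; Appendix A gives the details.

**Parameters.** Fix a game and an odd integer $L$, and put $H=(K+1)L+1$. We describe the instance in *centred units*, with payoffs in $[-4,4]$ and uniform signals $\omega_1,\dots,\omega_H\in\{\pm1\}$. Applying $x\mapsto(x+4)/8$ to all payoffs and signals restores the range $[0,1]$. It preserves feasibility and divides regret and violation by $8$.

Number the steps $0,\dots,H-1$, so that the agent knows $\omega_1,\dots,\omega_h$ when it acts at step $h$. For $j\in[K+1]$, let block $j$ be $I_j=\{(j-1)L+1,\dots,jL\}$. Choose an integer $B$ between $10K\sqrt{H\ln H}$ and twice that number, and set
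$$\gamma=\frac1{32K},\qquad \kappa_h=\frac{K+j-1}{B}\quad(h\in I_j).$$

**Dynamics.** An action is a pair in $\{\pm1\}^2$. Its first component at step $h$ is the *report* $u_h$. Its second component at step $(j-1)L$ is the *answer* $y_j$, and at other steps it is ignored. An episode is *active* until it is *stopped*.

1. Step $0$ pays $(r,g)=(0,1)$. An index $J$ is drawn uniformly from $[K]$, which is the only random transition. A price is set to $P_0=1$.

2. An active step $h\in I_j$ updates the price and pays as follows:
$$P_h=P_{h-1}+\kappa_hu_h,\qquad g_h=e_hu_h,\qquad r_h=-e_hu_hP_h,\qquad e_h=1+\gamma\ell_j.$$
Here $\ell_j=0$ unless instruction $j$ is *read $k$*, in which case
$$\ell_j=\frac{y_j}{K}-\mathbf 1\{J=k\}\,\hat\chi_k .\tag{2}$$

3. At the end of block $j\le K$, let $\hat X_j=\sum_{h\in I_j}u_h$ and $\hat\chi_j=\operatorname{sign}\hat X_j$. This sign is stored if $j=J$. The automaton is fed $\hat\chi_j$ for a coin instruction, and $y_j$ for a move or a read.

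4. The episode is stopped after step $0$ if $u_0=-1$, after step $h$ if $|P_h-1|>1/2$, and after step $KL$ if the automaton rejects. Every remaining step then pays $(r,g)=(-4,2)$.

An active state records $J$, the stored sign, the price, the current answer, the running sum of reports in the block, and the automaton state. Hence $S=\mathcal O(KBLN)$ and $A=4$, and the instance can be written down in time polynomial in $H$ and $N$. Stopping at once exceeds every realised threshold by at least $H-1$.

The intended behaviour is $u_h=\omega_h$. A single state then stores only one old coin, but the law of the state given $\omega$ stores all of them. A false answer to a read makes $\mathbb E[\ell_j\mid\omega]\ne0$, so the constraint value ceases to track the threshold during block $j$.

**The true transcript.** Let $X_j=\sum_{h\in I_j}\omega_h$ and $\chi_j=\operatorname{sign}X_j$. The *true transcript* of an episode has $z_j=y_j$ for a move, $z_j=\chi_j$ for a coin, and $z_j=\chi_k$ for read $k$. It can be computed from the signals and the actions.

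### 3.3 An Algorithm with Growing and Shrinking Windows

The algorithm cuts each episode into $d$ windows $W_1,\dots,W_d$ and reacts only to rounded sums $Q=(Q_1,\dots,Q_d)$ of their signals. A *window policy* is a family $(\mu^Q)_Q$ of Markov policies whose decision rules in $W_k$ depend only on $Q_1,\dots,Q_{k-1}$. Such a family can be executed online.

**Algorithm 1** (parameter $d$).

1. Use reward-free exploration to obtain a model with value functions $\hat V_r,\hat V_g$. Estimate the mean $\hat\alpha_h$ and variance $\hat\sigma_h^2$ of each signal.

2. Put $t_k=\beta\min\{k,d+1-k\}$, where $\beta\ge0$ is chosen so that $\sum_{k=1}^dt_k^2=\sum_h\hat\sigma_h^2$. For $0<k<d$, let $h_k$ be the least $h\ge0$ with $\sum_{i\le h}\hat\sigma_i^2\ge\sum_{i\le k}t_i^2$. Set $h_0=0$, $h_d=H$ and $W_k=\{h_{k-1}+1,\dots,h_k\}$. Windows may be empty.

3. Let $Y_k=\sum_{h\in W_k}\tilde\alpha_h$, and let $Q_k$ be the point nearest to $Y_k$ in
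$$\Big\{\sum_{h\in W_k}\hat\alpha_h+i\lceil\sqrt H\rceil/d^2:\ i\in\mathbb Z,\ |i|\le2d^3\Big\}.$$
Estimate the law of $Q$ from fresh episodes, and write $\hat{\mathbb E}$ for the empirical expectation.

4. In all remaining episodes, play a window policy that solves
$$\max\ \hat{\mathbb E}\,\hat V_r^{\mu^Q}\quad\text{subject to}\quad\hat{\mathbb E}\Big[\sum_kQ_k-\hat V_g^{\mu^Q}\Big]_+\le C_1\sqrt H/d,\tag{3}$$
where $C_1$ is an absolute constant. Play arbitrarily if (3) is infeasible.

Appendix C specifies the sample sizes and writes (3) as a linear program.

## 4 Theoretical Analysis

### 4.1 Reward Regret and Constraint Violation of Efficient Learners

**Theorem 1 (Lower bound).** Consider instances with one constraint, four actions, deterministic payoffs, signals uniform on $\{3/8,5/8\}$, and a policy that exceeds every realised threshold by at least $(H-1)/8$. Fix $\eta\in(0,1/2]$. The following hold even when the instance is given as input.

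**(a)** Computing $\mathrm{OPT}$ within additive error $H^{1/2-\eta}$ is PSPACE-hard.

**(b)** If an efficient learner has floor $\mathcal O(H^{1/2-\eta})$, then $\mathsf{PSPACE}=\mathsf{BPP}$.

**(c)** If an efficient learner has floor $\mathcal O(\sqrt H/\ln^{21}H)$, then rETH is false.

**Remark 2.** The obstacle is purely computational. A learner with the model and unlimited time has zero regret and zero violation. Replacing the signals by their means turns the same instance into a linear program of polynomial size.

**Proof sketch.** The full proof is in Appendix B. We work in centred units, assume $H\ge16$, and put $v=-\sum_{h=1}^{H-1}\kappa_h$.

**Step 1.** Truthful behaviour is feasible and earns essentially $v$.

**Lemma 2 (Completeness).** If the game has value $1$, then $\mathrm{OPT}\ge v-1$.

**Step 2.** We use the price that truthful reports would produce as a random Lagrange multiplier. Because $e_h/\kappa_h$ decreases from block to block, the Lagrangian falls short of $v$ by a sum of squared reporting errors and a charge for stopping. A good policy must therefore report accurately and leave little slack in the constraint. The errors in the reads accumulate in that slack as a martingale, so they cannot cancel.

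**Lemma 3 (Rigidity).** There is an absolute constant $c_0>0$ with the following property. Let
$$\Delta=\frac{c_0\sqrt H}{K^{10}\sqrt{\ln H}},$$
and suppose $\Delta\ge1$. If $V_r^\pi\ge v-2\Delta$ and $\mathrm{vio}(\pi)\le\Delta$, then the automaton accepts the true transcript of $\pi$ with probability at least $3/4$.

**Step 3.** Under any policy, the true transcript is accepted with probability at most the value of the game. Simulating a learner and testing a random episode therefore decides the formula.

### 4.2 Reward Regret and Constraint Violation of Algorithm 1

**Theorem 2 (Upper bound).** Let $2\le d\le H^{1/3}$. On every feasible instance, with unknown model and unknown signal laws, Algorithm 1 runs in time $d^{\mathcal O(d)}\mathrm{poly}(S,A,H,T)$ and satisfies
$$\max\{\mathcal R_T(r),\mathcal R_T(g)\}\le\mathcal O(T\sqrt H/d)+d^{\mathcal O(d)}\mathrm{poly}(S,A,H).$$
Taking $d=\lfloor\ln H/\ln\ln H\rfloor$ for large $H$ gives an efficient learner with floor $\mathcal O(\sqrt H\ln\ln H/\ln H)$.

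**Proof sketch.** The full proof is in Appendix C. Its main step is the following lemma.

**Lemma 4 (Cost of a delay).** Suppose every $\hat\alpha_h$ and $\hat\sigma_h^2$ has error at most $1/H$. For every feasible $\pi$, there is a window policy with
$$\mathbb E V_r^{\mu^Q}=V_r^\pi,\qquad\mathbb E\Big[\sum_kQ_k-V_g^{\mu^Q}\Big]_+\lesssim\sqrt H/d.$$

We run $\pi$ on artificial signals, coupling their sum in window $k+1$ to the real sum in window $k$. With windows of equal variance, the unmatched first and last windows would cost about $\sqrt{H/d}$. In Algorithm 1 the standard deviations rise and fall linearly, so each coupling costs only about $\sqrt{H/d^3}$. These errors are independent, and their total is of order $\sqrt H/d$.

### 4.3 Safety–Computation Trade-Off

For $H^{-1/3}\lesssim\varepsilon\le1/2$, Theorem 2 attains loss $\varepsilon\sqrt H$ per episode with a factor $\exp(\mathcal O(\varepsilon^{-1}\log\varepsilon^{-1}))$ in time and exploration. Under rETH this factor cannot be $\exp(\mathcal O(\varepsilon^{-1/21}))$, since $\varepsilon=\ln^{-21}H$ would contradict Theorem 1(c).

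**Correlated signals.** The scale $\sqrt H$ comes from independence across steps. Take a hard instance with horizon $H_0=\mathrm{poly}(n)$ and $\Delta\ge8$. Replace each step by $R$ steps that repeat its payoffs and its signal, and let only the first of the $R$ actions count. Regret, violation and horizon are all multiplied by $R$, so the reduction now tolerates a loss of $R=H/H_0$ per episode. Taking $R=H_0^{\lceil2/\eta\rceil}$ shows that, for signals correlated within an episode, an efficient learner with floor $\mathcal O(H^{1-\eta})$ implies $\mathsf{PSPACE}=\mathsf{BPP}$.

## 5 Conclusion

Guarantees of order $\sqrt T$ against the mean of a stochastic threshold cannot be extended to the realised threshold in polynomial time, unless $\mathsf{PSPACE}=\mathsf{BPP}$. Under rETH, the best efficient floor for one constraint lies between $\sqrt H/\ln^{21}H$ and $\sqrt H\ln\ln H/\ln H$, up to constants. We have not determined the exact power of the logarithm, and the exponent $21$ is not optimised. Our hard instances have polynomially many states, so the case of a fixed number of states also remains open.

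## Appendix A: Read-Back Games

**Proof of Lemma 1.** Replace each occurrence of a variable by a fresh copy. Quantify the copies existentially and innermost, and link them to the original by a cycle of implications. The resulting formula $\mathsf Q_1x_1\cdots\mathsf Q_\nu x_\nu\,\varphi$ has size $\mathcal O(n)$, and each variable occurs at most three times.

Let $b$ be the least integer with $2^b\ge24\nu^2$, and work modulo a prime between $2^b$ and $2^{b+1}$. Let $f$ be the product of the clause polynomials, where for example $x\vee\neg y$ becomes $1-(1-x)y$. Writing $F_0,F_1$ for the restrictions of $F$ to $x_i=0,1$, define
$$\forall_iF=F_0F_1,\qquad\exists_iF=1-(1-F_0)(1-F_1),\qquad\mathsf R_iF=(1-x_i)F_0+x_iF_1.$$
The truth value of the formula is
$$\mathsf Q_1\mathsf R_1\ \mathsf Q_2\mathsf R_1\mathsf R_2\ \cdots\ \mathsf Q_\nu\mathsf R_1\cdots\mathsf R_\nu\,f.$$
There are at most $2\nu^2$ operators. Every intermediate polynomial has degree at most three in each variable, because $f$ does and quantifiers act only on multilinear polynomials.

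The verifier starts with the claim that this expression equals $1$, and removes operators from the left. For an operator on $x_i$, a round proceeds as follows.

1. The prover sends a univariate polynomial $U$ of degree at most three.
2. The verifier checks that the claimed value equals $U(0)U(1)$, or $1-(1-U(0))(1-U(1))$, or $(1-\rho_i)U(0)+\rho_iU(1)$, according to the operator. Here $\rho_i$ is the value currently assigned to $x_i$.
3. The verifier redraws $\rho_i$ uniformly from $\{0,\dots,2^b-1\}$. The new claim is that the remaining expression equals $U(\rho_i)$ at the current assignment.

At the end, the verifier compares the claimed value with $f(\rho)$.

If the formula is true, sending the true univariate restrictions always wins. If a claim is false and the check passes, then $U$ differs from the true restriction, so the next claim is true with probability at most $3/2^b$. A false formula is therefore accepted with probability at most $6\nu^2/2^b\le1/4$.

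Encode each coefficient by $b+1$ moves and each challenge by $b$ coins. Whenever $\rho_i$ is needed, fetch it by $b$ reads from its latest draw, whose position is fixed in advance. Evaluate $f(\rho)$ one clause at a time. The automaton holds a constant number of field elements and a rejection flag, so $N=n^{\mathcal O(1)}$ and $K=\mathcal O(n^2\log n)$. Finally, pad with ignored moves until $K\ge n$ is a power of two. ∎

## Appendix B: Analysis of the Lower Bound

### B.1 Notation

We use centred units, with $H\ge16$. Sums over $h$ run over $1,\dots,H-1$.

Let $\tau\ge0$ be the last active step, and let $M=H-1-\tau$ be the number of stopped steps. For $h>\tau$, adopt the conventions $e_h=0$ and $u_h=\omega_h$, and use them to extend $P_h,\hat X_j,\hat\chi_j$ and $\ell_j$ to the whole episode. This changes no payoff.

Let $\mathcal F_h$ be generated by $\omega_1,\dots,\omega_h$, the index $J$ and the private randomness of the policy. The action and payoffs at step $h$ are $\mathcal F_h$-measurable. The weight $e_h$ is $\mathcal F_{h-1}$-measurable, because both stopping and $\ell_j$ are determined by earlier steps.

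Define the truthful price and the reporting error by
$$\lambda_h=1+\sum_{i\le h}\kappa_i\omega_i,\qquad D_h=P_h-\lambda_h,$$
and write $\lambda=\lambda_{H-1}$. Then $D_0=0$, and $D_h=D_\tau$ for $h\ge\tau$. Since $K/B\le\kappa_h\le2K/B\le1/5$, we always have $|\lambda_h|\le H$. By the maximal Hoeffding inequality, the event $\mathcal B=\{\max_h|\lambda_h-1|>1/2\}$ satisfies
$$\mathbb P(\mathcal B)\le2\exp\Big(-\frac{B^2}{32K^2H}\Big)\le2H^{-3}.\tag{4}$$

Put
$$w_h=\frac{e_h}{\kappa_h}-\frac{e_{h+1}}{\kappa_{h+1}},\qquad\Lambda=\sum_hw_hD_h^2,\qquad Z=\sum_h(g_h-\omega_h),\qquad\bar Z=\mathbb E[Z\mid\omega],$$
with $e_H/\kappa_H=0$. Then $|Z|\le3H$, and
$$V_g^\pi(\omega)-\tilde\alpha=\bar Z+1-\omega_H.\tag{5}$$

On active steps $|e_h-1|\le1/(16K)$. Hence, for $j\le K$ with $jL<\tau$,
$$w_{jL}\ge B\Big(\frac1{(K+j-1)(K+j)}-\frac1{8K^2}\Big)\ge\frac B{8K^2}.$$
Also $w_\tau\ge B/(4K)$ if $\tau\ge1$, and all other $w_h$ vanish. Consequently,
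$$w_h\ge0,\qquad\sum_hw_h=\frac{e_1}{\kappa_1}\le\frac{2B}K,\qquad\sum_{j=1}^KD_{jL}^2\le\frac{8K^2}B\Lambda.\tag{6}$$
For the last inequality, the terms with $jL\ge\tau$ contribute at most $KD_\tau^2$, which is covered by $w_\tau$.

### B.2 Proof of Lemma 2

Choose $u_0=1$, report $u_h=\omega_h$, and answer reads truthfully. Make moves according to a deterministic strategy that always wins. Then $P_h=\lambda_h$, the time $\tau$ depends only on $\omega$, and $\tau=H-1$ outside $\mathcal B$.

Since $J$ is uniform, (2) gives $\mathbb E[\ell_j\mid\omega]=0$. Thus $\bar Z=\sum_{h>\tau}(2-\omega_h)\ge0$, and the policy is feasible by (5).

Its expected reward given $\omega$ is $-\sum_{h\le\tau}\omega_h\lambda_h-4M$. This equals $-\sum_h\omega_h\lambda_h$ outside $\mathcal B$, and differs from it by at most $2H^2$ on $\mathcal B$. As $\mathbb E[\omega_h\lambda_h]=\kappa_h$, inequality (4) gives $\mathrm{OPT}\ge v-4/H\ge v-1$. ∎

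### B.3 A Lagrangian Inequality

**Lemma 5.** Every policy satisfies
$$\tfrac12\mathbb E\Lambda+\mathbb EM+\tfrac12\mathbb E|\bar Z|\le v-V_r^\pi+2\,\mathrm{vio}(\pi)+5.$$

*Proof.* The definition of the payoffs gives
$$r_h+\lambda_hg_h=-e_hu_hD_h+\mathbf 1\{h>\tau\}(2\lambda_h-4).$$
From $D_h=D_{h-1}+\kappa_h(u_h-\omega_h)$ and $u_h^2=\omega_h^2=1$, we obtain
$$u_hD_h=\frac{D_h^2-D_{h-1}^2}{2\kappa_h}+\omega_hD_{h-1}.$$
Since $e_hD_{h-1}$ is $\mathcal F_{h-1}$-measurable, $\mathbb E[e_h\omega_hD_{h-1}]=0$. Summation by parts therefore gives $\mathbb E\sum_he_hu_hD_h=\frac12\mathbb E\Lambda$.

The process $\lambda_h$ is a martingale, so $\mathbb E[\lambda g_h]=\mathbb E[\lambda_hg_h]$ and $\mathbb E[\lambda\omega_h]=\kappa_h$. As $\lambda$ is a function of $\omega$, it follows that
$$V_r^\pi+\mathbb E[\lambda\bar Z]=v-\tfrac12\mathbb E\Lambda+\mathbb E\sum_{h>\tau}(2\lambda_h-4).\tag{7}$$

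Outside $\mathcal B$, all $\lambda_h$ lie in $[1/2,3/2]$. There we have
$$\sum_{h>\tau}(2\lambda_h-4)\le-M,\qquad\lambda\bar Z\ge\tfrac12|\bar Z|-2[-\bar Z]_+.$$
On $\mathcal B$ these inequalities fail by at most $2H^2$ and $6H^2$ respectively. By (4), the total expected error is at most $16/H\le1$. Finally, (5) gives $\mathbb E[-\bar Z]_+\le\mathrm{vio}(\pi)+2$. Substituting these bounds into (7) proves the lemma. ∎

### B.4 Proof of Lemma 3

Take $c_0\le1$. Implied constants below do not depend on $c_0$. The right-hand side in Lemma 5 is at most $9\Delta$, and $L\ge H/(4K)$. Hence
$$\mathbb E\Lambda,\ \mathbb EM,\ \mathbb E|\bar Z|\lesssim\Delta,\qquad\frac{B\Delta}L\lesssim\frac{c_0}{K^8},\qquad\Delta\le\frac BK.\tag{8}$$

**First event (early stopping).** By Markov's inequality,
$$\mathbb P(\tau\le KL)=\mathbb P(M\ge L)\lesssim\Delta/L\lesssim c_0.$$

**Second event (a misreported coin).** Let $\mathcal C$ be the event that $\hat\chi_j\ne\chi_j$ for some $j\le K$. Since $\hat X_j-X_j=(D_{jL}-D_{(j-1)L})/\kappa_{jL}$, inequality (6) gives
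$$\sum_{j=1}^K(\hat X_j-X_j)^2\le\frac{4B^2}{K^2}\sum_{j=1}^KD_{jL}^2\le32B\Lambda.$$
Fix $\theta>0$. If $\hat\chi_j\ne\chi_j$, then $|X_j|\le\theta\sqrt L$ or $|\hat X_j-X_j|>\theta\sqrt L$. The variable $X_j$ takes odd values, each with probability at most $L^{-1/2}$, so the first alternative has probability at most $2\theta$. Choosing $\theta=c_0^{1/3}K^{-3}$ and using (8),
$$\mathbb P(\mathcal C)\le2K\theta+\frac{32B\,\mathbb E\Lambda}{\theta^2L}\lesssim\frac{c_0^{1/3}}{K^2}.\tag{9}$$

**Third event (a false read).** Decompose
$$Z=\sum_he_h(u_h-\omega_h)+\sum_{h\le\tau}(e_h-1)\omega_h+\sum_{h>\tau}(2-\omega_h).$$
By summation by parts, the first sum equals $\sum_hw_hD_h$. By Cauchy–Schwarz and (6), its absolute value is at most $\sqrt{2B\Lambda/K}$. The second sum differs from $\gamma\sum_{j\le K}\ell_jX_j$ by at most $M$, and the third lies in $[0,3M]$.

Put $\bar\ell_j=\mathbb E[\ell_j\mid\omega]$ and $G_j=\sum_{i\le j}\bar\ell_iX_i$. Conditioning the decomposition on $\omega$ and using (8), we get
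$$\gamma\,\mathbb E|G_K|\le\mathbb E|\bar Z|+\sqrt{2B\,\mathbb E\Lambda/K}+4\,\mathbb EM\lesssim\sqrt{B\Delta/K}.$$
The variable $\ell_j$ is $\mathcal F_{(j-1)L}$-measurable, so $\bar\ell_j$ depends only on signals before block $j$. Thus $(G_j)$ is a martingale, and
$$\mathbb E|\bar\ell_j|\cdot\mathbb E|X_j|=\mathbb E|G_j-G_{j-1}|\le2\,\mathbb E|G_K|.$$
Khintchine's inequality gives $\mathbb E|X_j|\ge\sqrt{L/3}$. Therefore
$$\mathbb E|\bar\ell_j|\lesssim\sqrt{KB\Delta/L}\lesssim\sqrt{c_0}\,K^{-7/2}.\tag{10}$$

Suppose instruction $j$ is read $k$. By (2) and $\mathbb P(J=k)=1/K$,
$$\mathbb E[\chi_k\bar\ell_j]=\mathbb E[\chi_k\ell_j]=-\frac2K\mathbb P(y_j\ne\chi_k)+2\,\mathbb P(J=k,\ \hat\chi_k\ne\chi_k).$$
Hence $\mathbb P(y_j\ne\chi_k)\le\frac K2\mathbb E|\bar\ell_j|+K\,\mathbb P(\mathcal C)$. There are at most $K$ reads. By (9) and (10), the probability that any of them is false is $\lesssim c_0^{1/3}$.

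**Combining the events.** Choose $c_0$ so that the three events have total probability at most $1/4$. Outside them, the sequence fed to the automaton is the true transcript. The automaton accepted it, because $\tau>KL$. ∎

### B.5 Proof of Theorem 1

Deciding the truth of a quantified 3-CNF formula is PSPACE-complete. Given such a formula of sufficiently large size $n$, build the game of Lemma 1 and the instance of Section 3.2. We choose $L$ below, so that $\Delta\to\infty$ with $n$.

**Soundness.** Under any policy, consider the value of the game after the first $j$ entries of the true transcript. This is a supermartingale with respect to $(\mathcal F_{jL})_j$. Indeed, a move cannot increase it, a read leaves it unchanged, and a coin $\chi_j$ is uniform given $\mathcal F_{(j-1)L}$. If the formula is false, every policy therefore has its true transcript accepted with probability at most $1/4$.

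**Part (a).** If the formula is true, then $\mathrm{OPT}\ge v-\Delta$ by Lemma 2. If it is false, then $\mathrm{OPT}\le v-2\Delta$ by soundness and Lemma 3. In the original units, the gap is $\Delta/8$.

Take $L=K^{\lceil11/\eta\rceil}+1$, which is odd. The instance has polynomial size, and $H^\eta\ge K^{11}$. Hence
$$\frac{\Delta}{H^{1/2-\eta}}\ge\frac{c_0K}{\sqrt{\ln H}}\longrightarrow\infty.\tag{11}$$
An approximation within $H^{1/2-\eta}$ therefore decides the formula.

**From a learner to a decision procedure.** Suppose an efficient learner satisfies (1), and that $\phi(H)+1\le\Delta/8$. Choose a power of two $T=\mathrm{poly}(S,A,H)$ with $C(SAH)^CT^{-c}\le1$. Simulate $T$ episodes, select one uniformly, and declare the formula true if its true transcript is accepted.

The selected episode is generated by a policy $\bar\pi$ whose private randomness consists of the selected index, the learner's coins and the earlier episodes. By linearity, the regret of $\bar\pi$ is $\mathcal R_T(r)/T$. By Jensen's inequality, $\mathrm{vio}(\bar\pi)\le\mathcal R_T(g)/T$. In centred units both are at most $\Delta$.

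If the formula is true, Lemma 2 gives $V_r^{\bar\pi}\ge v-2\Delta$, so by Lemma 3 we accept with probability at least $3/4$. If it is false, we accept with probability at most $1/4$. The procedure takes time $\mathrm{poly}(n,H)$.

**Part (b).** Choose $L$ as in part (a). By (11), $\phi(H)+1\le\Delta/8$ for large $n$. The procedure runs in polynomial time, so $\mathsf{PSPACE}=\mathsf{BPP}$.

**Part (c).** Start from a 3-SAT formula of size $n$ and take $L=2^{\lceil n^{0.99}\rceil}+1$. Then $\ln H=\Theta(n^{0.99})$, and
$$\frac{\Delta}{\sqrt H/\ln^{21}H}=\frac{c_0(\ln H)^{20.5}}{K^{10}}=\Omega\Big(\frac{n^{0.295}}{\log^{10}n}\Big)\longrightarrow\infty.$$
Again $\phi(H)+1\le\Delta/8$ for large $n$. The procedure decides 3-SAT in time $2^{\mathcal O(n^{0.99})}$, contradicting rETH. ∎

## Appendix C: Analysis of the Algorithm

### C.1 Proof of Lemma 4

We condition on the estimates throughout.

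**Windows.** Let $\sigma_k$ be the standard deviation of $Y_k$, and put $\sigma_0=\sigma_{d+1}=0$. By construction, the estimated variance of window $k$ is within $1$ of $t_k^2$. Hence $|\sigma_k^2-t_k^2|\le2$, and so $|\sigma_k-t_k|\le\sqrt2$.

Since $\sum_k\min\{k,d+1-k\}^2\ge d^3/12$, we have $\beta^2\le12H/d^3$. Using $d^3\le H$,
$$|\sigma_{k+1}-\sigma_k|\le\beta+2\sqrt2\lesssim\sqrt{H/d^3}\qquad(0\le k\le d).\tag{12}$$

**Rounding.** The grid for $Q_k$ spans the interval $\mathbb EY_k\pm d\sqrt H$. Therefore
$$|Q_k-Y_k|\le\sqrt H/d^2+\big[|Y_k-\mathbb EY_k|-d\sqrt H\big]_+.$$
By Hoeffding's inequality, the last term has second moment at most
$$\int_0^\infty4x\,e^{-2d^2-2x^2/H}\,dx=He^{-2d^2}.$$
It follows that
$$\|Q_k-Y_k\|_2\le2\sqrt H/d^2.\tag{13}$$

**Coupling.** Write $X^\circ=X-\mathbb EX$, and set $Q_0=Y_0=Y_{d+1}=0$. Let $\mathcal W_2$ denote the quadratic Wasserstein distance. Centred Gaussians with standard deviations $\sigma$ and $\sigma'$ are at distance $|\sigma-\sigma'|$. The triangle inequality, (12), (13) and Lemma 6 in Appendix D thus give
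$$\mathcal W_2(Q_k^\circ,Y_{k+1}^\circ)\lesssim\sqrt{H/d^3}\qquad(0\le k\le d).\tag{14}$$

We construct artificial signals $\omega'$ as follows. For $0\le k<d$, draw $Y'_{k+1}$ given $Q_k$ from an optimal coupling in (14), so that it has the law of $Y_{k+1}$. Then draw the signals of $\omega'$ in $W_{k+1}$ from their true conditional law given the sum $Y'_{k+1}$. Use independent auxiliary randomness for each $k$, and put $Y'_{d+1}=0$.

The $Q_k$ are independent, so $\omega'$ has exactly the law of $\omega$. For the same reason, the centred differences $Q_k^\circ-(Y'_{k+1})^\circ$ are independent. By (13) and (14),
$$\Big\|\sum_kQ_k-\sum_kY'_k\Big\|_2\le\sum_{k=1}^d|\mathbb EQ_k-\mathbb EY_k|+\Big(\sum_{k=0}^d\|Q_k^\circ-(Y'_{k+1})^\circ\|_2^2\Big)^{1/2}\lesssim\frac{\sqrt H}d.\tag{15}$$

**The window policy.** Run $\pi$ with $\omega'$ in place of $\omega$. This can be done online, because the artificial signals of each window are available when it starts. The expected reward is $V_r^\pi$. By feasibility of $\pi$, the expected constraint value given $Q$ is
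$$\mathbb E[V_g^\pi(\omega')\mid Q]\ge\mathbb E\Big[\sum_kY'_k\,\Big|\,Q\Big].$$

Let $q_h(s,a\mid Q)$ be the conditional occupancy measure of this process. For each $Q$, it satisfies the flow equations of $p$. For $h\in W_k$, it depends only on $Q_1,\dots,Q_{k-1}$. Define $\mu_h^Q(a\mid s)\propto q_h(s,a\mid Q)$, using the uniform rule at states of zero mass. This is a window policy, and by induction on $h$ it has the same conditional occupancy measure. Jensen's inequality and (15) complete the proof. ∎

### C.2 Proof of Theorem 2

**Success event.** We may treat payoffs as known functions of the state. To do so, round each observed reward and constraint value to $\{0,1\}$ without bias, append the two bits to the next state, and collect them there. This multiplies $S$ by four and adds a final step with no signal and no decision. Conditional values are unchanged.

With probability $1-\mathcal O(1/H)$, the following statements all hold.

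- For every Markov policy, $\hat V_r$ and $\hat V_g$ have error at most $1$. By Lemma 7 in Appendix D, this takes $\mathrm{poly}(S,A,H)$ episodes.
- Every $\hat\alpha_h$ and $\hat\sigma_h^2$ has error at most $1/H$. By Hoeffding's inequality for the first two moments, this takes $\mathcal O(H^2\log H)$ episodes.
- The empirical law of $Q$ is within $1/H$ of its true law in total variation. As $Q$ has at most $(4d^3+1)^d$ values, Hoeffding's inequality and a union bound over events show that $d^{\mathcal O(d)}H^2\log H$ episodes suffice.

**Computation.** Introduce variables $q_h(s,a\mid Q_1,\dots,Q_{k-1})\ge0$ for $h\in W_k$. For each value of $Q$, impose the flow equations of the estimated model, and add one variable for the positive part in (3). This is a linear program of size $d^{\mathcal O(d)}\mathrm{poly}(S,A,H)$. Normalising a solution gives a window policy.

**Reward regret and constraint violation.** The grid for $Q_k$ contains a point of $[0,|W_k|]$, so $|Q_k-Y_k|\le|W_k|$. Thus $|\sum_kQ_k|\le2H$, and both integrands in (3) are $\mathcal O(H)$. On the success event, the objective and the constraint in (3) therefore differ from their true counterparts by $\mathcal O(1)$, uniformly over window policies.

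For a large enough $C_1$, every policy supplied by Lemma 4 is then feasible for (3). Hence the computed policy $\mu$ has reward at least $\mathrm{OPT}-\mathcal O(1)$. Given $\omega$, it executes the Markov policy $\mu^{Q}$. By (13),
$$\mathrm{vio}(\mu)\le\mathbb E\Big[\sum_kQ_k-V_g^{\mu^Q}\Big]_++\sum_k\mathbb E|Y_k-Q_k|\lesssim\sqrt H/d.$$

Each exploration episode adds at most $H$ to either criterion. The failure event adds $\mathcal O(1)$ per episode in expectation. Summing over episodes proves the bound. For $d=\lfloor\ln H/\ln\ln H\rfloor$ we have $d^{\mathcal O(d)}=H^{\mathcal O(1)}$, which gives the last claim. ∎

## Appendix D: Preparation Lemmas

**Lemma 6 (Rio [19]; see also [3]).** There is an absolute constant $C$ such that independent centred variables $\xi_i$ with total variance $\sigma^2>0$ satisfy
$$\mathcal W_2\Big(\sum_i\xi_i,\ \mathcal N(0,\sigma^2)\Big)\le\frac C\sigma\Big(\sum_i\mathbb E\xi_i^4\Big)^{1/2}.$$
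In particular, the distance is at most $C$ when all $|\xi_i|\le1$. This consequence also holds trivially when $\sigma=0$.

**Lemma 7 (Jin et al. [13, Theorem 3.3 and Lemma 3.6]).** Given $\varepsilon,\delta\in(0,1)$, there is an algorithm that uses $\mathrm{poly}(S,A,H,1/\varepsilon,\log(1/\delta))$ episodes and time, and returns transition kernels $\hat p$ with the following property. With probability at least $1-\delta$, for every $[0,1]$-valued reward function and every Markov policy, the initial values under $\hat p$ and $p$ differ by at most $\varepsilon$.
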